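# A Short Proof of the Factor-2 Equivalence of Max k-Uncut and Densest k-Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu, Xu and Zhang proved that, on graphs with nonnegative edge weights, an $\alpha$-approximation algorithm for either of Max $k$-Uncut and Densest $k$-Subgraph gives an $\frac{\alpha}{2}$-approximation algorithm for the other. We give a simpler proof. Take a partition of $n$ vertices into $k$ parts and deal its non-singleton parts alternately into two piles. A one-line count shows that each pile has at most $n-k+1$ vertices, and every uncut edge lies inside a pile. The equivalence follows at once. We also give short proofs of the same authors' bound on uncut edges in graphs without large cliques, and of their weak hardness result under the assumption $\mathrm{P}\ne\mathrm{NP}$.

## 1 Introduction

This paper concerns the Max $k$-Uncut problem of Zhang, Wu, Xu and Zhang [9]. The problem comes from the study of networks in which linked nodes tend to be alike. One divides the nodes into a prescribed number of groups, keeping as many links as possible within groups.

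**Definition 1. The Max $k$-Uncut Problem**

**(Instance).** An undirected graph $G=(V,E)$, edge weights $w_e\ge 0$, and an integer $k$ with $1\le k\le |V|$.

**(Goal).** Divide $V$ into exactly $k$ nonempty parts, maximizing the total weight of the edges that lie inside parts.

**Notations and Terms.** Graphs are simple, and $n=|V|$. A *$k$-partition* is a partition into exactly $k$ nonempty parts. An edge inside a part is *happy*. For $S\subseteq V$, we write $w(S)$ for the total weight of the edges with both ends in $S$. The weight of a partition $\mathcal P$ is $w(\mathcal P)=\sum_{S\in\mathcal P}w(S)$. An *$\alpha$-approximation algorithm* runs in polynomial time and returns a solution of weight at least $\alpha$ times the optimum. An *$r$-clique* is a set of $r$ pairwise adjacent vertices.

### 1.1 Related Work

Max $k$-Uncut has the same optimal solutions as Min $k$-Cut. Goldschmidt and Hochbaum [2] showed that the latter is NP-hard in general and solvable in polynomial time for fixed $k$.

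The closest work is [9]. Its main theorem (Theorems 3 and 4 there) says that Max $k$-Uncut and Densest $k$-Subgraph have the same approximability up to a factor of 2. That paper also gives a randomized algorithm and a greedy algorithm, which we do not revisit, and it states an extremal bound and a hardness result whose proofs it defers. A journal version appeared as [8], and Zhang and Liu [7] later studied the problem by LP rounding. We have not been able to consult the texts of [7, 8]. Our comparisons are with the proof in [9], which is the only proof of the equivalence that we have seen.

For Densest $k$-Subgraph with unit weights, Bhaskara *et al.* [1] obtained the ratio $\Omega(n^{-1/4-\epsilon})$ for every fixed $\epsilon>0$. Manurangsi [4] excluded every constant ratio under the Exponential Time Hypothesis. The equivalence carries both results over to Max $k$-Uncut. Recently, Rashkovits [5] derived hardness within $1-\delta$, for a small constant $\delta>0$, from the hardness of a weighted cut problem. A gap of that size does not survive the loss of a factor of 2.

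### 1.2 Our Results

We first define the second problem.

**Definition 2. The Densest $k$-Subgraph Problem**

**(Instance).** An undirected graph $G=(V,E)$, edge weights $w_e\ge0$, and an integer $k$ with $1\le k\le |V|$.

**(Goal).** Choose $S\subseteq V$ with $|S|=k$, maximizing $w(S)$.

Our main contribution is a simpler proof of the equivalence (Theorem 1). It covers both directions, all $k$ and all nonnegative weights, with the same factor 2, and it uses no earlier result.

The work lies in turning a $k$-partition into a set of $n-k+1$ vertices with at least half of its weight. The proof in [9, Lemma 1] sorts the parts by weight and sets aside the case of a single non-singleton part. It then locates a threshold index by prefix sums of part sizes, and bounds that index. Finally, it breaks up the parts up to the threshold, reassigns the leftover vertices, and uses the sorted order to bound the weight lost.

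We replace this construction by a covering statement about set partitions (Lemma 1), proved by one inequality. The sorting, the threshold index and the case distinction all disappear. The statement is also stronger: it gives two candidate sets that depend only on the partition, and for every graph and every weighting one of the two succeeds. We keep from [9] the pairing of $k$ with $n-k+1$, the plan of converting solutions in both directions, and the insight that about half of the non-singleton parts can be retained.

Section 3 is not needed for the equivalence. It proves the two deferred statements of [9] by gluing the parts of a partition at one vertex. The extremal bound [9, Lemma 2], whose proof is described there as complicated, then becomes an instance of Turán's theorem (Corollary 1). The hardness result [9, Theorem 5] follows from the NP-completeness of Clique (Theorem 2), without the inapproximability theorem for Max Clique invoked in [9].

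## 2 Approximation Algorithms

### 2.1 A Covering Lemma

**Lemma 1.** *Let $\mathcal P$ be a $k$-partition of an $n$-element set. Deal its non-singleton parts, in any order, alternately into two piles, and let $A$ and $B$ be the unions of the piles. Then $|A|,|B|\le n-k+1$.*

*Proof.* Let $X$ be either $A$ or $B$, and suppose its pile has $p$ parts. The other pile has at least $p-1$ parts, each of size at least two. Hence

$$n-k=\sum_{S\in\mathcal P}(|S|-1)\ \ge\ (|X|-p)+(p-1)=|X|-1. \qquad\square$$

### 2.2 The Two Reductions

Fix $G$ and $w$, and let $k$ and $\bar k$ be positive integers with $k+\bar k=n+1$. The following polynomial time procedures convert between $k$-partitions and sets of $\bar k$ vertices.

**Algorithm 2.1.** (From a $k$-partition $\mathcal P$ to a set of $\bar k$ vertices)

1. Form $A$ and $B$ as in Lemma 1.
2. Take the one of larger weight and add arbitrary vertices until it has $\bar k$ vertices.

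**Algorithm 2.2.** (From a set $S$ of $\bar k$ vertices to a $k$-partition)

1. Take $S$ as one part and the other $k-1$ vertices as singletons.

**Theorem 1** ([9, Theorems 3 and 4]). *For nonnegative edge weights, if either of Max $k$-Uncut and Densest $k$-Subgraph has an $\alpha$-approximation algorithm, then the other has an $\frac{\alpha}{2}$-approximation algorithm.*

*Proof.* Every happy edge of $\mathcal P$ lies inside $A$ or inside $B$, so Algorithm 2.1 keeps at least half of the weight. Algorithm 2.2 keeps all of it. Let $\mathrm{OPT}_{\rm U}$ be the largest weight of a $k$-partition, and $\mathrm{OPT}_{\rm D}$ the largest weight of a set of $\bar k$ vertices. Applying the two procedures to optimal solutions gives

$$\mathrm{OPT}_{\rm D}\le \mathrm{OPT}_{\rm U}\le 2\,\mathrm{OPT}_{\rm D}. \tag{1}$$

Thus Algorithm 2.2 turns an $\alpha$-approximate set into a $k$-partition of weight at least $\alpha\,\mathrm{OPT}_{\rm D}\ge\frac{\alpha}{2}\mathrm{OPT}_{\rm U}$. Likewise, Algorithm 2.1 turns an $\alpha$-approximate partition into a set of $\bar k$ vertices of weight at least $\frac{\alpha}{2}\mathrm{OPT}_{\rm U}\ge\frac{\alpha}{2}\mathrm{OPT}_{\rm D}$. $\square$

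Each reduction makes one call on the same weighted graph. So $\alpha$ may depend on $n$, and the theorem holds within any class of graphs with nonnegative weights. The constant 2 in (1) cannot be lowered: two disjoint edges of weight 1, with $k=2$ and $\bar k=3$, have $\mathrm{OPT}_{\rm U}=2$ and $\mathrm{OPT}_{\rm D}=1$.

## 3 Approximation Hardness

In this section all edges have weight 1.

### 3.1 Bounding the Number of Happy Edges

**Lemma 2.** *Suppose that a $k$-partition of $G$ has $h$ happy edges. Then there is a simple graph $H$ with $n-k+1$ vertices and $h$ edges whose largest clique is no larger than that of $G$.*

*Proof.* Delete the edges that are not happy. Choose one vertex in each part, and identify these $k$ vertices into a single vertex $z$. Call the result $H$. No remaining edge joins two parts, so the identification creates no loop and no parallel edges.

In a clique of $H$ with at least two vertices, all vertices other than $z$ come from the same part. Replacing $z$, if present, by the chosen vertex of that part gives a clique of $G$ of the same size. $\square$

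Turán's theorem [6] states that, for $r\ge1$, a simple graph on $u$ vertices with no $(r+1)$-clique has at most $\frac12(1-\frac1r)u^2$ edges. Applying it to $H$ gives the following bound.

**Corollary 1** ([9, Lemma 2]). *If $r\ge 1$ and $G$ has no $(r+1)$-clique, then every $k$-partition of $G$ has at most $\frac12(1-\frac1r)(n-k+1)^2$ happy edges.*

### 3.2 An Explicit Hardness Factor

The reduction from Clique below goes back to Goldschmidt and Hochbaum [2]. We combine it with the standard device of padding by isolated vertices.

**Theorem 2.** *Fix $\epsilon>0$. If $\mathrm P\ne\mathrm{NP}$, then Max $k$-Uncut has no deterministic $(1-n^{-\epsilon})$-approximation algorithm, even for unit weights.*

*Proof.* Given a graph $G_0$ and an integer $u$ with $2\le u\le |V(G_0)|$, it is NP-complete to decide whether $G_0$ has a $u$-clique [3]. Add $u^{\lceil 2/\epsilon\rceil}$ isolated vertices to obtain an $n$-vertex graph $G$. This takes polynomial time and does not change the answer. Put $m=\binom u2$, so that $m<n^{\epsilon}$. Run the supposed algorithm on $G$ with $k=n-u+1$, and let $h$ be the number of happy edges in its output.

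If $G$ has a $u$-clique, then that clique and $k-1$ singletons give $m$ happy edges. Hence $h\ge(1-n^{-\epsilon})m>m-1$, that is, $h\ge m$. Conversely, if $h\ge m$, then the $u$-vertex graph $H$ of Lemma 2 is complete, so $G$ has a $u$-clique. Testing whether $h\ge m$ therefore decides the instance. $\square$

The two hardness factors stated in [9, Theorem 5] are

$$1-\frac{n^{1/2-\epsilon}-1}{n^{1/2}-1}=\frac{1-n^{-\epsilon}}{1-n^{-1/2}}\qquad\text{and}\qquad 1-\frac{1}{2n^{\epsilon}}.$$

Both are at least $1-n^{-\epsilon}$, so Theorem 2 excludes both unless $\mathrm P=\mathrm{NP}$.
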